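# From Whom Should Treatment Be Withheld? Exact Regret and Optimal Exploration in Online Individualized Treatment Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online treatment selection problem of Gu, Zhao, Sun and Xia (2026), a treatment is a false discovery when its outcome fails to exceed an unknown, covariate-specific control reference. The oracle cutoff depends on this reference throughout the treated population. Learning it online therefore requires withholding treatment from some individuals who are known to qualify, and we ask who they should be. Under smoothness conditions, we show that the local minimax regret is $(\Gamma+o(1))\sqrt T$ for an explicit constant $\Gamma$, and we identify the unique optimal withholding profile. Without historical data, the optimal withholding probability is proportional to the control standard deviation, times the treated-outcome density at the reference, divided by the square root of the distance from the local null risk to the cutoff. Historical controls lower this profile by a constant, down to zero. With a fixed historical sample, not knowing the horizon multiplies the regret by exactly $\sqrt2$. One nonparametric method attains all these constants with asymptotic false discovery rate control.

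## 1 Introduction

Recommendation platforms and adaptive trials often keep a *holdout*, a small random group that qualifies for a treatment but does not receive it. The holdout reveals how the treated population would have fared under control, and its members pay for that information. Both its size and its composition must be chosen.

Gu et al. (2026) provide a setting in which this choice can be posed exactly. Individuals arrive in sequence, and only the outcome of the assigned arm is seen. An oracle treats everyone whose local null risk $\ell(x)$ is below a cutoff $\lambda^\star$, set so that the marginal false discovery rate equals $\alpha$. Their procedure, PAITS, explores at a rate that does not depend on the covariates. For $s$-smooth nuisance functions of $d$ covariates, its regret bound is $T^{(2s+d)/(4s+d)}$ up to logarithms. They show that this order is optimal among procedures required to estimate both nuisance functions everywhere to a prescribed accuracy.

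One feature separates this problem from an ordinary contextual bandit. In a bandit, exploration at $x$ can stop once the better action at $x$ is known. Here the cutoff is determined by an average over all treated individuals. A control observation far inside the treated region cannot change the decision there, but it moves the decision boundary for everyone else. We ask from whom such observations should be taken, and how many.

Let $\sigma(x)$ be the control standard deviation, $f(x)$ the treated-outcome density at the reference, and $h^\star$ the density of $\ell(X)$ at $\lambda^\star$. Suppose the horizon is known and there are no historical data. We show that the optimal regret is asymptotically

$$
\frac{\mathbb E\big[\sigma(X)f(X)\sqrt{(\lambda^\star-\ell(X))_+}\,\big]}{\lambda^\star-\alpha}\sqrt{\frac{2T}{h^\star}},
$$

and that the holdout should be drawn with probability proportional to $\sigma f/\sqrt{\lambda^\star-\ell}$.

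### 1.1 Related Work

The model, the oracle, the regret criterion and the Robbins–Monro approach to the cutoff are due to Gu et al. (2026). They also suggest studying regret under weaker learning requirements, with exploration concentrated where it is most useful. We remove the learning requirement altogether. Regret in online multiple testing is studied by Ao et al. (2024), who take the local null probabilities as observed, and by Hao et al. (2026).

Nonparametric contextual bandits under a margin condition are treated by Rigollet and Zeevi (2010) and Hu et al. (2022). With margin exponent one and regular decision regions, the minimax regret is $T^{d/(2s+d)}$ up to logarithms. This is $o(\sqrt T)$ when $s>d/2$, so the cost we compute is absent from those problems. Our local regressions use the layering of Auer (2002), the selective sampling of Cesa-Bianchi et al. (2009), and the confidence bounds of Abbasi-Yadkori et al. (2011). Our bias correction is augmented inverse probability weighting (Robins et al., 1994).

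Sampling in proportion to a standard deviation divided by the square root of a cost is the cost-weighted form of Neyman allocation (Neyman, 1934; Cochran, 1977). Owen and Varian (2020) and Wilder and Welle (2025) trade targeting against estimation variance in fixed designs. In our problem the costs, the estimand and the value of accuracy all depend on the unknown cutoff, and the competitors are arbitrary adaptive procedures.

Our lower bound reduces regret to threshold estimation and applies the van Trees inequality, as in Goldenshluger and Zeevi (2009). It bounds information by regret, as in Keskin and Zeevi (2014). The preprint arXiv:2612.11287 derives an explicit $\sqrt T$ constant from that inequality in a probing model. Wang et al. (2024) study the advantage of immediate over decaying exploration in scalar parametric problems.

### 1.2 Our contributions and paper organization

First, we determine the local minimax regret with its leading constant. The result covers a known horizon with any historical sample of order at most $\sqrt T$, and an unknown horizon with a fixed historical sample. The lower bounds impose no learning or error-control requirement.

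Second, we construct a method that attains these constants, given the smoothness $s$, and whose false discovery proportion is within $O(T^{-1/4})$ of $\alpha$ in mean. Its regret is polynomially smaller than the PAITS bound. For this we need two conditions that Gu et al. do not impose, Assumptions 3 and 4 below.

Third, we prove that the optimal withholding profile is unique, and we bound from below the cost of every other profile.

Section 2 states the problem, Section 3 the method, and Section 4 the results. Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation and Performance Criteria

### 2.1 Individualized treatment assignment

The units $(X_t,Y_t(0),Y_t(1))$ are i.i.d. with law $P$, and $X_t\in\mathcal X=[0,1]^d$. A procedure chooses $A_t\in\{0,1\}$ from the past, $X_t$ and independent randomization. It then observes $Y_t=Y_t(A_t)$. An independent randomized trial from the same population is available at the start. We condition on its arm sizes and write $n_{\rm h}$ for its number of controls. Its number of treated units is arbitrary.

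The control reference is $b_0(x)=\mathbb E\{Y(0)\mid X=x\}$, and $\sigma^2(x)$ is the corresponding conditional variance. Let $F_1(\cdot\mid x)$ be the conditional distribution function of $Y(1)$, with derivative $f_1$. Put

$$
\ell(x)=F_1\{b_0(x)\mid x\},\qquad f(x)=f_1\{b_0(x)\mid x\}.
$$

We consider two regimes.

- **Known horizon.** The procedure may depend on $T$, and $n_{\rm h}/\sqrt T\to\rho\in[0,\infty)$.
- **Unknown horizon.** One procedure is used for all $T$, and $n_{\rm h}$ is fixed.

### 2.2 False discovery rate control and regret

Let $R_T=\sum_{t\le T}A_t$ and $V_T=\sum_{t\le T}A_t\mathbf 1\{Y_t(1)\le b_0(X_t)\}$. The false discovery proportion is $\mathrm{FDP}_T=V_T/(R_T\vee1)$, and its mean is the false discovery rate (FDR). Let $H$ and $h$ be the distribution function and density of $\ell(X)$. The oracle cutoff $\lambda^\star$ is the root in $(\alpha,1)$ of

$$
\Psi(\lambda)=\mathbb E[\{\ell(X)-\alpha\}\mathbf 1\{\ell(X)\le\lambda\}].
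$$

Write $h^\star=h(\lambda^\star)$ and $g=\Psi'(\lambda^\star)=(\lambda^\star-\alpha)h^\star$. Also let

$$
\Delta=\lambda^\star-\ell,\qquad A^\star=\mathbf 1\{\Delta\ge0\},\qquad \mathcal T=\{x\in(0,1)^d:\Delta(x)>0\}.
$$

The gap-weighted regret is

$$
\mathrm{Reg}_T(P)=\mathbb E\sum_{t\le T}|\Delta(X_t)|\,|A_t-A^\star(X_t)|.
$$

We abbreviate $\int\chi\,dP_X$ to $\langle\chi\rangle$, also for random functions $\chi$.

### 2.3 The cost of a holdout

The following informal calculation motivates our definitions and is not used in the proofs. Suppose the withholding probabilities at $x\in\mathcal T$ sum over time to $\sqrt T\nu(x)$. The direct cost is $\sqrt T\langle\Delta_+\nu\rangle$. Together with the historical controls, the holdout estimates $\Psi(\lambda^\star)$ with variance $T^{-1/2}\langle A^\star\sigma^2f^2/(\nu+\rho)\rangle$. An error $y$ in this estimate moves the cutoff by $y/g$, which costs $h^\star y^2/(2g^2)$ per round. The total is

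$$
\sqrt T\,\Big\langle\Delta_+\Big(\nu+\frac{\tau^2}{\nu+\rho}\Big)\Big\rangle,
\qquad\text{where}\qquad
\tau=\frac{\sigma f}{(\lambda^\star-\alpha)\sqrt{2h^\star\Delta}}\ \text{ on }\mathcal T.
$$

We set $\tau=0$ off $\mathcal T$ and read $0/0$ as $0$. The minimizing profile is $\nu=(\tau-\rho)_+$, and the minimum is $\Gamma_\rho\sqrt T$, where

$$
\Gamma_\rho(P)=\Gamma'+\Gamma'',\qquad
\Gamma'=\langle\Delta_+(\tau-\rho)_+\rangle,\qquad
\Gamma''=\Big\langle\frac{\Delta_+\tau^2}{\tau\vee\rho}\Big\rangle .
\tag{1}
$$

In particular $\Gamma_0=2\langle\Delta_+\tau\rangle$, which is the constant displayed in Section 1.

## 3 Efficient Withholding for Individualized Treatment Selection

The method, which we call EWITS, runs in epochs $k=1,2,\dots$. Put $n=n_k=\lceil e^{\sqrt k}\rceil$. Epoch $k$ has a *pilot* of $\lceil n^{1/4}\rceil$ units assigned by a fair coin, followed by a *main phase* of $n$ units. It ends at time $t_k$. Only the cutoff is carried between epochs. Any estimate left undefined by an empty cell or a zero denominator is set to one. We write $\Pi_I$ for projection onto an interval $I$.

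### 3.1 Local null risk estimation

**Pilot estimates.** Divide $\mathcal X$ into $\lceil n^{1/(8d)}\rceil^d$ congruent cubes. In the cube containing $x$, let $\tilde b(x)$ and $\tilde\sigma(x)$ be the mean and standard deviation of the pilot controls. Let $\tilde F(\cdot\mid x)$ be the empirical distribution function of the treated pilot outcomes there. Define

$$
\tilde\ell(x)=\tilde F\{\tilde b(x)\mid x\},\qquad
\tilde f(x)=k^2\big[\tilde F\{\tilde b(x)+k^{-2}\mid x\}-\tilde\ell(x)\big],
$$

$$
\tilde\lambda=\sup\Big\{\lambda\in[\alpha,1]:\sum_{i\in\text{pilot}}\{\tilde\ell(X_i)-\alpha\}\mathbf 1\{\tilde\ell(X_i)\le\lambda\}\le0\Big\}.
$$

Let $\tilde h$ be $k$ times the fraction of pilot units with $\tilde\lambda<\tilde\ell(X_i)\le\tilde\lambda+1/k$, and let $\tilde g=(\tilde\lambda-\alpha)\tilde h$.

**Main-phase estimates.** For each level $j=0,\dots,\lceil\log_2n\rceil$, partition $\mathcal X$ into dyadic cubes of side $\delta_j=2^{-j}$, and put $\eta_j=\delta_j^s$. For a level-$j$ cube $Q$ with center $x_Q$, let $Q^+$ be the concentric cube of side $3\delta_j$, intersected with $\mathcal X$. Let $\psi_Q(x)$ be the vector of monomials of degree less than $s$ in $(x-x_Q)/\delta_j$.

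Each cube keeps a sample $\mathcal S_{Q,a}$ for each arm $a$, initially empty. Define

$$
\Sigma_{Q,a}=I+\sum_{i\in\mathcal S_{Q,a}}\psi_Q(X_i)\psi_Q(X_i)^\top,\qquad
r_{Q,a}(x)=\{\psi_Q(x)^\top\Sigma_{Q,a}^{-1}\psi_Q(x)\}^{1/2}.
$$

After assignment, unit $t$ joins $\mathcal S_{Q,A_t}$ for every level $j$ and level-$j$ cube $Q$ such that $X_t\in Q^+$ and $r_{Q,A_t}(X_t)>\eta_j$.

The *width* $w_a(x)$ is the minimum of $\eta_j+r_{Q,a}(x)$ over the cubes of all levels that contain $x$. The minimizing cube predicts a response $O$ at $x$ by the ridge estimate

$$
\psi_Q(x)^\top\Sigma_{Q,a}^{-1}\sum_{i\in\mathcal S_{Q,a}}\psi_Q(X_i)O_i .
$$

For $a=0$ and $O=Y$, projection onto $[-k,k]$ gives $\hat b(x)$. For $a=1$ and $O=\mathbf 1\{Y\le\lfloor ny\rfloor/n\}$, projection onto $[0,1]$ gives $\hat F(y\mid x)$. Suppressing $x$, set

$$
w=w_0\vee w_1,\qquad v=(w_0^2+w_1)^{1/2},\qquad
\hat\ell=\hat F(\hat b),\qquad
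\hat f=\Pi_{[0,k]}\frac{\hat F(\hat b+v)-\hat F(\hat b)}{v}.
$$

A subscript $t$ denotes these functions just before round $t$.

### 3.2 Randomized withholding and adaptive data collection

The holdout follows a deterministic schedule $M_k$, with $M_0=0$ and increments $m_k=M_k-M_{k-1}$.

- For an unknown horizon, set $M_k=\sqrt{2t_k}$ and $\hat\rho=0$.
- For a known horizon, set $M_k=\sqrt{t_k\log t_k}$ up to the first index $k_T$ with $M_{k_T}\ge\sqrt T$, and keep $M_k$ constant afterwards. Set $\hat\rho=n_{\rm h}/M_{k_T}$.

If $m_k>0$, epoch $k$ receives a fresh batch $\mathcal D_k$ of $\lfloor\hat\rho m_k\rfloor$ historical controls. Put $\rho_k=|\mathcal D_k|/m_k$ and

$$
\tilde\tau=\frac{\tilde\sigma(\tilde f+1/k)}{(\tilde\lambda-\alpha)\{2\tilde h(|\tilde\lambda-\tilde\ell|+1/k)\}^{1/2}},\qquad
\nu_k=(\tilde\tau-\rho_k)\vee\frac1k,\qquad q_k=\nu_k+\rho_k .
$$

The withholding probability is $p_k(x)=\min\{1/2,\,m_k\nu_k(x)/n\}$. If $m_k=0$, set $p_k=0$.

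Given the epoch's cutoff $\lambda_k$, define the indicators of being *undecided* and of *qualifying*:

$$
U_t(x)=\mathbf 1\{|\hat\ell_t(x)-\lambda_k|\le kw_t(x)\},\qquad
G_t(x)=\mathbf 1\{\hat\ell_t(x)<\lambda_k-kw_t(x)\}.
$$

In each main-phase round, draw $B_t\sim\mathrm{Bernoulli}\{p_k(X_t)\}$ and assign

$$
A_t=\begin{cases}
\mathbf 1\{w_{1,t}(X_t)>w_{0,t}(X_t)\},&U_t(X_t)=1,\\
G_t(X_t)(1-B_t),&U_t(X_t)=0.
\end{cases}
\tag{2}
$$

Thus an undecided unit receives the arm with the larger width.

### 3.3 Adaptive learning of the treatment selection cutoff

Suppose $m_k>0$, and let $\xi_t(x,y)=G_t(x)\hat f_t(x)\{y-\hat b_t(x)\}/q_k(x)$. With $t$ ranging over the main phase, estimate $\Psi(\lambda_k)$ by

$$
\hat\Psi_k=\frac1n\sum_tG_t(X_t)\{\hat\ell_t(X_t)-\alpha\}
+\frac1{m_k}\sum_tB_t\xi_t(X_t,Y_t)
+\frac1{m_k}\sum_{i\in\mathcal D_k}\frac1n\sum_t\xi_t(X_i,Y_i).
\tag{3}
$$

The last two terms remove the first-order effect of estimating the reference.

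**Algorithm 1 (EWITS).** Start from $\lambda_1^-=\alpha$. For $k=1,2,\dots$:

1. Run the pilot, compute $p_k$, and set $\lambda_k=\Pi_{[\tilde\lambda-1/k,\,\tilde\lambda+1/k]}(\lambda_k^-)$.
2. Assign the main phase by (2), updating the local samples after each round.
3. If $m_k>0$, put $\gamma_k=m_k/M_k$ and $\lambda_{k+1}^-=\Pi_{[\alpha,1]}(\lambda_k-\gamma_k\hat\Psi_k/\tilde g)$. Otherwise put $\lambda_{k+1}^-=\lambda_k$.

## 4 Theoretical Guarantees

### 4.1 FDR control and regret bounds

The assumptions involve a constant $K\ge1$, which the method does not need to know.

**Assumption 1 (Hölder model).** The density of $X$ lies in $[1/K,K]$. The functions $b_0$ and $F_1(y\mid\cdot)$, $y\in\mathbb R$, have $s$-Hölder norm at most $K$ on a fixed convex neighborhood of $\mathcal X$. Given $X=x$, the error $Y(0)-b_0(x)$ is sub-Gaussian with variance proxy $K^2$.

**Assumption 2 (Oracle-score regularity).** The function $\Psi$ has a root $\lambda^\star\in[\alpha+2/K,\,1-1/K]$. On $[\lambda^\star-1/K,\lambda^\star+1/K]$, the score $\ell(X)$ has a continuous density $h$ with values in $[1/K,K]$.

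**Assumption 3 (Outcome regularity).** On $[b_0(x)-1/K,\,b_0(x)+1/K]$, the derivative $f_1(\cdot\mid x)$ exists, is at most $K$, and is $K$-Lipschitz. The law of $Y(0)$ given $X=x$ is weakly continuous in $x$, and $\sigma\ge1/K$.

**Assumption 4 (Smoothness range).** We have $s>d/2$. If $s\le d-1$, the score also crosses the cutoff in the following sense. Whenever $|\Delta(x)|\le1/K$ and $0<r\le1/K$, there are $x^+,x^-\in\mathcal X$ with $\|x^\pm-x\|_\infty\le r$ and $\pm\{\ell(x^\pm)-\ell(x)\}\ge r/K$.

The first two assumptions come from the minimax setting of Gu et al. (2026), although we need the score density only near $\lambda^\star$. The crossing condition is vacuous for $d\le2$.

Call a family of laws *regular* if Assumptions 1–4 hold with a common $K$, and the functions $\sigma$ and $h$ have a common modulus of continuity ($h$ on the interval in Assumption 2). A single law satisfying the assumptions forms a regular family.

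**Theorem 1 (Regret and FDR of EWITS).** Uniformly over $P$ in any regular family, EWITS satisfies

$$
\frac{\mathrm{Reg}_T(P)}{\sqrt T}\le
\begin{cases}
\Gamma_\rho(P)+o(1)&\text{for a known horizon},\\
\sqrt2\,\Gamma_0(P)+o(1)&\text{for an unknown horizon}.
\end{cases}
$$

In both regimes, $\mathbb E|\mathrm{FDP}_T-\alpha|=O(T^{-1/4})$ uniformly over the family.

This does not conflict with the lower bound of Gu et al., because EWITS makes no attempt to meet their nuisance-accuracy requirement. For $s>d/2$, the instances used in their lower bound form a regular family with $f\equiv0$. The regret of EWITS on those instances is therefore $o(\sqrt T)$.

### 4.2 Local minimax regret and uniqueness of the holdout

A procedure tailored to one law has no regret under that law, so optimality must be assessed on neighborhoods. A *path through $P$* keeps the law of $(X,Y(1))$ fixed and multiplies the conditional law of $Y(0)$ given $X=x$ by

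$$
1+\theta u(x)\zeta(x,y).
$$

Here $u\in C_c^\infty(\mathcal T)$, and $\zeta$ is bounded and continuous, with $\mathbb E(\zeta\mid X)=0$ and $\mathbb E\{\zeta Y(0)\mid X\}=1$. The reference under $P_\theta$ is $b_0+\theta u$. The *local regret* of a procedure at $P$ is

$$
\mathsf R(P)=\sup_{\text{paths}}\ \lim_{\theta_0\downarrow0}\ \limsup_{T\to\infty}\ \sup_{|\theta|\le\theta_0}\frac{\mathrm{Reg}_T(P_\theta)}{\sqrt T}.
$$

**Theorem 2 (Exact local minimax regret).** Let $P$ satisfy Assumptions 1–3. Every known-horizon procedure has $\mathsf R(P)\ge\Gamma_\rho(P)$. Every unknown-horizon procedure has $\mathsf R(P)\ge\sqrt2\,\Gamma_0(P)$. If Assumption 4 also holds, EWITS attains equality in each regime.

The lower bounds hold even for a procedure that knows the law of $(X,Y(1))$ and the control law outside the support of $u$. The whole first-order regret thus comes from not knowing the reference among individuals who certainly qualify.

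Say that a procedure has *withholding profile* $\nu$ at $P$ if $\nu\ge0$ is locally integrable on $\mathcal T$ and, for every path and every $\phi\in C_c(\mathcal T)$,

$$
\lim_{\theta_0\downarrow0}\limsup_{T\to\infty}\sup_{|\theta|\le\theta_0}
\Big|\frac1{\sqrt T}\mathbb E_\theta\sum_{t\le T}(1-A_t)\phi(X_t)-\langle\nu\phi\rangle\Big|=0 .
$$

**Theorem 3 (The optimal holdout is unique).** Let $P$ satisfy Assumptions 1–4. A procedure with withholding profile $\nu$ has

$$
\mathsf R(P)\ge
\begin{cases}
\langle\Delta_+\{\nu+\tau^2/(\nu+\rho)\}\rangle&\text{for a known horizon},\\
\langle\Delta_+\{\nu+2\tau^2/\nu\}\rangle&\text{for an unknown horizon}.
\end{cases}
$$

It can attain the bound of Theorem 2 only if $\nu=(\tau-\rho)_+$ almost everywhere in the first case, or $\nu=\sqrt2\,\tau$ in the second. These are the profiles of EWITS.

Three consequences follow.

- **A uniform holdout is inefficient.** With a known horizon and $\rho=0$, a constant profile costs at least $2\{\langle\Delta_+\rangle\langle\Delta_+\tau^2\rangle\}^{1/2}$. This exceeds $\Gamma_0$ unless $\tau$ is constant almost everywhere on $\mathcal T$.
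- **Historical controls exempt an explicit group.** To first order, treatment is not withheld where $\tau\le\rho$. If $f$ is bounded below near the decision boundary, then $\tau$ diverges there, so borderline individuals remain in the holdout for every finite $\rho$.
- **Near-certain beneficiaries can be poor choices.** In the unit-variance Gaussian models simulated by Gu et al., $\tau\propto\varphi\{\Phi^{-1}(\ell)\}/\sqrt{\lambda^\star-\ell}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This tends to zero as $\ell\to0$.

## 5 Conclusion

Under the stated conditions, the first-order cost of online treatment selection is the cost of learning the cutoff from withheld individuals. Its exact value is given by (1), and it determines the holdout uniquely.

The results are asymptotic. The restarts and logarithmic factors in EWITS were chosen to simplify the proofs, and we make no claim about finite-sample performance. We also do not determine the regret for $s\le d/2$, where the bandit rates suggest that locating the decision boundary is no longer negligible.

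## A Proofs of the Theoretical Results

### A.1 Preliminaries

**Lemma 1.** Under Assumptions 1–3, for all $x,x'\in\mathcal X$ and $y\in\mathbb R$,

$$
|F_1\{b_0(x)+y\mid x\}-\ell(x)|\le K|y|,\qquad
|F_1\{b_0(x)+y\mid x\}-\ell(x)-f(x)y|\le2K^2y^2,
\tag{4}
$$

and $|\ell(x)-\ell(x')|\le C\|x-x'\|^{s\wedge1}$. If $|\lambda-\lambda^\star|\le1/(2K)$, $z\ge0$ and $\chi:\mathcal X\to[0,1]$, then

$$
P_X(|\ell-\lambda|\le z)\le2Kz,\qquad
\langle\chi\rangle^2\le4K\langle\chi|\ell-\lambda|\rangle.
\tag{5}
$$

*Proof.* For $|y|\le1/K$, (4) follows from Assumption 3. Otherwise use $0\le F_1\le1$ and $f\le K$. The bound on $|\ell(x)-\ell(x')|$ follows by inserting $F_1\{b_0(x)\mid x'\}$ and applying Assumption 1 and (4).

The first part of (5) follows from Assumption 2 when $z\le1/(2K)$ and is trivial otherwise. It implies

$$
\langle\chi|\ell-\lambda|\rangle\ge\int_0^\infty(\langle\chi\rangle-2Kz)_+\,dz=\frac{\langle\chi\rangle^2}{4K}.\qquad\square
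$$

Pointwise maximization gives the dual form of (1):

$$
\Gamma_\rho=\Big\langle\Delta_+\max_{0\le z\le1}(2\tau z-\rho z^2)\Big\rangle.
\tag{6}
$$

In particular, $\Gamma_\rho$ is 1-Lipschitz in $\rho$.

### A.2 Proof of Theorem 1

In this subsection and in Appendix B, $k$ is sufficiently large and $C,c$ are positive constants that may change from line to line. The notation $a\lesssim b$ means $a\le Ck^Cb$. Note that $k^C=n^{o(1)}$. Constants and $o(1)$ terms are uniform over the regular family, over $T$, and over bounded $\hat\rho$.

Since $t_k\sim2\sqrt k\,n_k$, both schedules satisfy

$$
\gamma_k\sim\frac1{4\sqrt k},\qquad m_k\lesssim\sqrt n\lesssim m_k\qquad\text{while }m_k>0.
$$

For a known horizon, $M_{k_T}\sim\sqrt T$ and $t_{k_T}\sim T/\log T$, so $\hat\rho\to\rho$. By (6) it suffices to prove the bound with $\hat\rho$ in place of $\rho$. We therefore evaluate $\Gamma'$ and $\Gamma''$ at $\hat\rho$.

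Within epoch $k$, write $\lambda=\lambda_k$ and $A^\lambda=\mathbf 1\{\ell\le\lambda\}$. The next three lemmas are proved in Appendix B.

**Lemma 2 (Pilot accuracy).** On an event of probability at least $1-n^{-3}$ determined by the pilot,

$$
|\lambda-\lambda^\star|\le\min\{|\lambda_k^--\lambda^\star|,\,2/k\},\qquad \tilde g=g+o(1).
$$

If $m_k>0$, then on this event $\nu_k\lesssim1$ and

$$
\langle A^\lambda|\Delta|\nu_k\rangle\le\Gamma'+o(1),\qquad
\langle A^\lambda\sigma^2f^2/q_k\rangle\le2g^2\Gamma''/h^\star+o(1).
$$

Moreover, for each fixed $z>0$, $\nu_k=(\tau-\hat\rho)_++o(1)$ uniformly on $\{\Delta\ge z\}$.

In Lemmas 3 and 4 and Proposition 1, we condition on all data used before the main phase and assume this pilot event. The batch $\mathcal D_k$ has not yet been used, so it is independent of the main phase. The cap $1/2$ in $p_k$ is inactive. Sums over $t$ run over the main phase.

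**Lemma 3 (Local regression).** Each level-$j$ sample always has at most $C\eta_j^{-2}\log n$ members. On an event $\mathcal E$ of probability at least $1-n^{-4}$, for all $t$ and $x$,

$$
|\hat\ell_t-\ell|\le kw_t,\qquad
|\hat b_t-b_0|+|\hat f_t-f|\lesssim v_t,\qquad
|\hat\ell_t+\hat f_t(b_0-\hat b_t)-\ell|\lesssim v_t^2.
$$

In particular, $G_t\le A^\lambda\le G_t+U_t$ on $\mathcal E$.

**Lemma 4 (Cumulative errors).** Let

$$
D=\mathbb E\sum_t\langle U_t|\ell-\lambda|\rangle,\qquad
W=\frac1n\sum_t\langle G_tv_t^2+U_t\rangle .
$$

Then $D\le n^{1/2-c}$. If $m_k>0$, then $\mathbb EW^2\le n^{-1/2-c}$.

**Proposition 1 (One main phase).**

(a) The expected regret of the main phase is at most

$$
\{\Gamma'+o(1)\}m_k+\{h^\star/2+o(1)\}\,n(\lambda-\lambda^\star)^2+n^{1/2-c}.
$$

(b) If $m_k>0$, then $\hat\Psi_k=\Psi(\lambda)+Z+Z'$, where

$$
\mathbb EZ=0,\qquad
\mathbb EZ^2\le\frac{2g^2\Gamma''/h^\star+o(1)}{m_k},\qquad
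\mathbb EZ'^2\le n^{-1/2-c}.
$$

*Proof.* (a) On $\mathcal E$, with all functions evaluated at $X_t$,

$$
|A_t-A^\star|\le B_tA^\lambda+|A^\lambda-A^\star|+U_t.
$$

Multiply by $|\Delta|$, sum over $t$ and take expectations. The first term gives $m_k\langle A^\lambda|\Delta|\nu_k\rangle$, or zero if $m_k=0$, and Lemma 2 applies. The second gives $\{h^\star/2+o(1)\}n(\lambda-\lambda^\star)^2$ by continuity of $h$. By (5) and the Cauchy–Schwarz inequality, the third gives at most

$$
D+|\lambda-\lambda^\star|\sqrt{4KnD}\le(1+Kk)D+\frac nk(\lambda-\lambda^\star)^2.
$$

The complement of $\mathcal E$ contributes at most $n^{-3}$. Lemma 4 now yields (a).

(b) Let $\xi^\star(x,y)=A^\lambda(x)f(x)\{y-b_0(x)\}/q_k(x)$ and

$$
Z=\frac1{m_k}\sum_tB_t\xi^\star(X_t,Y_t(0))+\frac1{m_k}\sum_{i\in\mathcal D_k}\xi^\star(X_i,Y_i).
$$

The summands are independent and centered, and $np_k+|\mathcal D_k|=m_kq_k$. Hence $\mathbb EZ^2=\langle A^\lambda\sigma^2f^2/q_k\rangle/m_k$, which Lemma 2 bounds.

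We may replace $Y_t$ by $Y_t(0)$ in (3), because $B_tG_t(X_t)=1$ forces $A_t=0$. Then $\hat\Psi_k-Z=S_1+S_2+S_3$, where the $S_i$ are the three terms of (3) with $\xi_t-\xi^\star$ in place of $\xi_t$.

Center each summand of $S_1$ and $S_2$ at its conditional mean given the earlier rounds. Center $S_3$ at its conditional mean given the whole main phase. With $\beta_t=G_t\hat f_t(b_0-\hat b_t)$, the three centering terms are

$$
\frac1n\sum_t\langle G_t(\hat\ell_t-\alpha)\rangle,\qquad
\frac1n\sum_t\langle\beta_t\nu_k/q_k\rangle,\qquad
\frac1n\sum_t\langle\beta_t\rho_k/q_k\rangle .
$$

Since $\nu_k+\rho_k=q_k$, Lemma 3 shows that their sum differs from $\Psi(\lambda)=\langle A^\lambda(\ell-\alpha)\rangle$ by $\lesssim W+\mathbf 1_{\mathcal E^c}$.

It remains to bound the centered terms. The centered $S_1$ is a martingale average with second moment at most $1/n$. For the other two, write

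$$
q_k(\xi_t-\xi^\star)=\{G_t(\hat f_t-f)+(G_t-A^\lambda)f\}(y-b_0)+\beta_t .
$$

As $q_k\ge1/k$, the second moment of $\xi_t-\xi^\star$ under the control law at $x$ is $\lesssim G_tv_t^2+U_t+\mathbf 1_{\mathcal E^c}$. Use martingale orthogonality for $S_2$. For $S_3$, use conditional independence and Jensen's inequality for the average over $t$. Both centered terms then have second moment $\lesssim(\mathbb EW+n^{-4})/m_k$. Altogether,

$$
\mathbb EZ'^2\lesssim\mathbb EW^2+n^{-1/2}\,\mathbb EW+n^{-1},
$$

and Lemma 4 applies. $\square$

**Proposition 2 (Cutoff error).** Let $e_k=\mathbb E(\lambda_k^--\lambda^\star)^2$. While $m_k>0$,

$$
M_ke_{k+1}\le2\Gamma''/h^\star+o(1).
$$

If $m_k=0$, then $e_{k+1}\le e_k+n_k^{-3}$.

*Proof.* The second claim follows from Lemma 2. For the first, note that $\Psi(\lambda)/\tilde g=\{1+o(1)\}(\lambda-\lambda^\star)$ on the pilot event. Projection onto $[\alpha,1]$ does not increase the error. Apply Proposition 1(b) and the inequality $(x+y)^2\le(1+1/k)x^2+(1+k)y^2$, with $y$ the term containing $Z'$. This gives

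$$
e_{k+1}\le\Big(1+\frac1k\Big)\Big[\{1-\gamma_k+o(\gamma_k)\}^2e_k+\frac{\gamma_k^2}{m_k}\Big\{\frac{2\Gamma''}{h^\star}+o(1)\Big\}\Big]+n^{-1/2-c}.
$$

Multiply by $M_k=M_{k-1}/(1-\gamma_k)=m_k/\gamma_k$. Since $1/k=o(\gamma_k)$,

$$
M_ke_{k+1}\le\{1-\gamma_k+o(\gamma_k)\}M_{k-1}e_k+\gamma_k\{2\Gamma''/h^\star+o(1)\}.
$$

Thus $y_k=(M_{k-1}e_k-2\Gamma''/h^\star)_+$ satisfies $y_{k+1}\le(1-\gamma_k/2)y_k+o(\gamma_k)$. Because $\gamma_k\sim1/(4\sqrt k)$ is not summable, $y_k=o(1)$. $\square$

*Proof of Theorem 1.* By Lemma 2 and Proposition 1(a), the regret of epoch $k$, pilot included, is at most

$$
\{\Gamma'+o(1)\}m_k+\{h^\star/2+o(1)\}n_ke_k+n_k^{1/2-c}.
$$

Sum through the epoch containing $T$, which ends at time $T\{1+o(1)\}$. There are $O(\log^2T)$ epochs, so the last terms total $o(\sqrt T)$. The finitely many initial epochs contribute $O(1)$.

For an unknown horizon, $\sum m_k\sim\sqrt{2T}$ and $\sum_{k\ge2}n_k/M_{k-1}\sim\sqrt{2T}$. Proposition 2 gives the bound $\{\Gamma'+\Gamma''+o(1)\}\sqrt{2T}$.

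For a known horizon, $\sum m_k\sim\sqrt T$ and $\sum_{k\le k_T}n_ke_k=O(t_{k_T}^{1/2})=o(\sqrt T)$. For $k>k_T$, Proposition 2 gives $e_k\le\{2\Gamma''/h^\star+o(1)\}/\sqrt T$. The total is at most $\{\Gamma'+\Gamma''+o(1)\}\sqrt T$.

Finally, (5) gives $\mathbb E\sum_{t\le T}|A_t-A^\star(X_t)|\le(4KT\,\mathrm{Reg}_T)^{1/2}=O(T^{3/4})$. Comparison with the i.i.d. oracle counts, together with $\Psi(\lambda^\star)=0$, yields

$$
\mathbb E|V_T-\alpha R_T|+\mathbb E|R_T-TH(\lambda^\star)|=O(T^{3/4}).
$$

Since $H(\lambda^\star)\ge K^{-2}$, Markov's inequality gives

$$
\mathbb E|\mathrm{FDP}_T-\alpha|\le\mathbb P\Big\{R_T<\frac{TH(\lambda^\star)}2\Big\}+\frac{2\,\mathbb E|V_T-\alpha R_T|}{TH(\lambda^\star)}=O(T^{-1/4}).\qquad\square
$$

### A.3 Minimax bounds

A subscript $\theta$ denotes a quantity computed under $P_\theta$.

**Lemma 5 (Paths).** Along a path, $\theta\mapsto H(\lambda_\theta^\star)$ is continuously differentiable near zero, with derivative $-\langle fu\rangle/(\lambda^\star-\alpha)$ at zero. Also $\Gamma_\rho(P_\theta)\to\Gamma_\rho(P)$ as $\theta\to0$. Under Assumption 4, the laws $P_\theta$ with small $|\theta|$ form a regular family.

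*Proof.* Choose $r\le1/K$ with $\Delta\ge2r$ on the support of $u$. Off this support $\ell_\theta=\ell$, and everywhere $|\ell_\theta-\ell|\le C|\theta|$. Hence, for small $|\theta|$ and $\lambda\ge\lambda^\star-r$,

$$
H_\theta(\lambda)=H(\lambda),\qquad\Psi_\theta(\lambda)=\Psi(\lambda)+\langle\ell_\theta-\ell\rangle .
$$

Since $\partial_\theta\ell_\theta=f_1(b_0+\theta u\mid\cdot)\,u$, the implicit function theorem gives the first claim.

The variance

$$
\sigma_\theta^2(x)=\sigma^2(x)+\theta u(x)\,\mathbb E[\zeta\{Y(0)-b_0(x)\}^2\mid X=x]-\theta^2u^2(x)
$$

is jointly continuous in $(\theta,x)$, by weak continuity and uniform integrability. Therefore $\sigma_\theta$, $f_\theta$ and $\Delta_\theta$ converge uniformly as $\theta\to0$, and so does $(\Delta_\theta)_+\tau_\theta$. The second claim follows from (6).

We check regularity with a larger constant $K$. The two displays give Assumption 2 and the common moduli of continuity. The likelihood ratio is continuous and at most 2, which preserves weak continuity and sub-Gaussianity. The Hölder and density conditions survive the small smooth shift $\theta u$. Finally, $\{|\Delta|\le r\}$ is at positive distance from the support of $u$, so the crossing condition persists. $\square$

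Let $\mathcal Z$ be the set of functions $z=u/(\sigma\sqrt\Delta)$ with $0\le u\in C_c^\infty(\mathcal T)$, extended by zero. Every measurable $z:\mathcal T\to[0,b]$ is an almost-everywhere limit of members of $\mathcal Z$ bounded by $b$. To see this, first approximate $z$ by a continuous, compactly supported function with values in $[0,b)$. Then mollify its product with the positive continuous function $\sigma\sqrt\Delta$.

**Lemma 6 (Information and regret).** Let $z\in\mathcal Z$, let $\phi\in C_c(\mathcal T)$ satisfy $0\le\phi\le\Delta_+$, and let $\epsilon\in(0,1)$. There is a path with the following property. For each small $\theta_0$, there are a prior on $[-\theta_0,\theta_0]$ and a constant $J>0$ such that, for every procedure, $T$ and $n_{\rm h}$,

$$
\overline{\mathrm{Reg}}_T\ge(1-\epsilon)\Big\{N_T(\phi)+\sum_{t\le T}\frac{a^2}{I_t}\Big\}.
\tag{7}
$$

Here a bar denotes averaging over the prior, and

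$$
N_t(\phi)=\overline{\mathbb E}\sum_{i\le t}(1-A_i)\phi(X_i),\qquad
a=\langle\Delta\tau z\rangle,\qquad
I_t=N_t(\Delta z^2)+n_{\rm h}\langle\Delta z^2\rangle+J.
$$

*Proof.* Fix a small $\epsilon'>0$ and take $u=\sigma\sqrt\Delta\,z$. With $\chi_L=\Pi_{[-L,L]}\{y-b_0(x)\}$, set

$$
\zeta=\frac{\chi_L-\mathbb E(\chi_L\mid X=x)}{\mathbb E[\chi_L\{Y(0)-b_0(x)\}\mid X=x]}.
$$

For large $L$ this defines a path with $\mathbb E(\zeta^2\mid X)\le(1+\epsilon')/\sigma^2$. Choose $r\le1/K$ so that $\Delta\ge2r$ on the supports of $u$ and $\phi$, and $h\le\bar h:=(1+\epsilon')h^\star$ on $[\lambda^\star-r,\lambda^\star+r]$.

*Regret inside the treated region.* For small $\theta_0$, we have $\Delta_\theta\ge(1-\epsilon)\Delta$ on the support of $\phi$. Controls assigned there contribute at least $(1-\epsilon)N_T(\phi)$.

*Regret near the cutoff.* The band $\mathcal B=\{|\Delta|\le r\}$ is disjoint from both supports, so $\ell_\theta=\ell$ on it. Let $\bar A_t(x)$ be the probability of treatment given the past and $X_t=x$. The statistic $\hat\Lambda_t=\langle\bar A_t\mathbf 1_{\mathcal B}\rangle$ is an estimator of

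$$
\Lambda(\theta)=\langle A^\star_\theta\mathbf 1_{\mathcal B}\rangle=H(\lambda_\theta^\star)-H(\lambda^\star-r).
$$

If its error is $y$, then probability mass at least $|y|$ is misassigned within the band on one side of $\lambda_\theta^\star$. The conditional regret in the band at time $t$ is therefore at least

$$
\int_0^\infty(|y|-\bar hx)_+\,dx=\frac{\{\hat\Lambda_t-\Lambda(\theta)\}^2}{2\bar h}.
$$

*Information.* The likelihood of the data before round $t$, relative to $P$, is the product of $1+\theta u\zeta$ over the observed controls. It is a positive polynomial in $\theta$, and its score is a sum of martingale differences. A control at $x$ contributes information

$$
u^2\,\mathbb E\{\zeta^2/(1+\theta u\zeta)\mid X=x\}\le(1+2\epsilon')\Delta z^2
$$

for small $\theta_0$. Write $\mathcal I_t(\theta)$ for the total Fisher information.

Take the prior density $\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$, which vanishes at the endpoints and has Fisher information $J=\pi^2/\theta_0^2$. The van Trees inequality (Gill and Levit, 1995) states that

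$$
\overline{\mathbb E}\{\hat\Lambda_t-\Lambda(\theta)\}^2\ge\frac{(\overline{\Lambda'})^2}{\overline{\mathcal I_t}+J}.
$$

The denominator is at most $(1+2\epsilon')I_t$. By Lemma 5, $(\overline{\Lambda'})^2\to\Lambda'(0)^2=2h^\star a^2$ as $\theta_0\to0$. Taking $\epsilon'$ and then $\theta_0$ small gives (7). $\square$

*Proof of Theorem 2.* For a known horizon, use $I_t\le I_T$ and $Ta^2/I_T\ge2a\sqrt T-I_T$ in (7):

$$
\frac{\overline{\mathrm{Reg}}_T}{1-\epsilon}\ge N_T(\phi-\Delta z^2)+2\sqrt T\langle\Delta\tau z\rangle-n_{\rm h}\langle\Delta z^2\rangle-J .
\tag{8}
$$

Take $z\le1$ and $\phi=\Delta z^2$. Since $\epsilon$ is arbitrary, $\mathsf R(P)\ge\langle\Delta(2\tau z-\rho z^2)\rangle$. Letting $z$ approach the pointwise maximizer in (6) gives $\mathsf R(P)\ge\Gamma_\rho$.

For an unknown horizon, again take $z\le1$ and $\phi=\Delta z^2$, so that $N_T(\phi)=I_T-O(1)$. Let $L=\limsup_T I_T/\sqrt T$. If $L=\infty$, then (7) gives an infinite lower bound. Otherwise, for every $L'>L$, we have $I_t\le L'\sqrt t$ for all large $t$, and

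$$
\limsup_{T\to\infty}\frac{\overline{\mathrm{Reg}}_T}{(1-\epsilon)\sqrt T}\ge L+\frac{2a^2}{L'}\ge2\sqrt2\,a-(L'-L).
$$

Let $L'\downarrow L$, then $\epsilon\to0$ and $z\to1$. Since $a\to\Gamma_0/2$, we obtain $\mathsf R(P)\ge\sqrt2\,\Gamma_0$.

Attainment follows from Theorem 1 and Lemma 5. $\square$

*Proof of Theorem 3.* For a known horizon, (8) and the definition of the profile give

$$
\mathsf R(P)\ge\langle\nu\phi\rangle+\langle\Delta\{2\tau z-(\nu+\rho)z^2\}\rangle .
$$

For an unknown horizon, insert $a^2/I_t\ge2a/\sqrt t-I_t/t$ in (7). This gives the same inequality with $\rho=0$ and the last term doubled.

Let $\phi\uparrow\Delta_+$. If $\langle\nu\Delta_+\rangle=\infty$, the choice $z=0$ proves the bound. Otherwise, dominated convergence extends the inequality to every bounded measurable $z\ge0$ on $\mathcal T$. Take $z=b\wedge\{\tau/(\nu+\rho)\}$ and let $b\uparrow\infty$. Monotone convergence gives the stated bounds. Their integrands have the unique pointwise minimizers $(\tau-\rho)_+$ and $\sqrt2\,\tau$, which proves necessity.

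For EWITS, fix $\phi\in C_c(\mathcal T)$. For small $|\theta|$ and large $k$, the difference $\lambda_k-\ell_\theta$ is bounded away from zero on the support of $\phi$, on the pilot event. By Lemmas 2–4, pilots, undecided rounds and failure events contribute $o(\sqrt T)$ controls there. By Lemma 2, the holdout contributes

$$
\sum_km_k\{\langle(\tau_\theta-\hat\rho)_+\phi\rangle+o(1)\}+o(\sqrt T).
$$

Finally, $\tau_\theta\to\tau$ uniformly on the support of $\phi$, and $\sum_km_k$ is asymptotic to $\sqrt T$ or $\sqrt{2T}$ according to the regime. This gives the two profiles. $\square$

## B Guarantees for the Nuisance Estimators

### B.1 Proof of Lemma 2

Except with probability $\exp(-n^c)$, every pilot cube has at least $cn^{1/8}$ units in each arm. Given these counts, apply Bernstein's inequality to the control means and variances, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to the treated outcomes. The cubes have diameter $O(n^{-1/(8d)})$. Hence, except with probability $\exp(-n^c)$,

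$$
\|\tilde b-b_0\|_\infty+\|\tilde F-F_1\|_\infty\le n^{-c},\qquad\|\tilde\sigma-\sigma\|_\infty=o(1).
$$

By (4), $\|\tilde\ell-\ell\|_\infty\le Cn^{-c}$ and $\|\tilde f-f\|_\infty\le C(k^{-2}+k^2n^{-c})\le1/k$.

Next apply the DKW inequality to the true pilot scores, and use the identity

$$
\Psi(y)=(y-\alpha)H(y)-\langle(y-\ell)_+\rangle .
$$

The empirical versions of $H$ and $\Psi$ built from $\tilde\ell$ are then within $Cn^{-c}$ of their targets on $|y-\lambda^\star|\le1/(2K)$. On this interval $\Psi'\ge K^{-2}$, and the empirical version of $\Psi$ is nondecreasing on $[\alpha,1]$. Therefore $|\tilde\lambda-\lambda^\star|\le Cn^{-c}$ and $\tilde h=h^\star+o(1)$. The projection interval in Algorithm 1 thus contains $\lambda^\star$, which proves the first two claims.

These bounds give $\tilde\tau\le C\sqrt k$, $|\Delta|\tilde\tau\le C$ and $q_k\ge\tilde\tau\ge cf$. So the two integrands in the lemma are bounded by $C$ and $Cf$, respectively. Fix $z>0$. On $\{\Delta\ge z\}$ we have, uniformly,

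$$
\nu_k=(\tau-\hat\rho)_++o(1),\qquad q_k=(\tau\vee\hat\rho)+o(1).
$$

On $\{\Delta\le-z\}$ we have $A^\lambda=0$. By (5), the set $\{|\Delta|<z\}$ contributes $O(z)$ to either integral. The set $\{f\le z\}$ contributes $O(z)$ to the second integral, and outside it $q_k\ge cz$. Use $\sigma^2f^2=2g^2\Delta\tau^2/h^\star$ on $\mathcal T$ and let $z\downarrow0$. $\square$

### B.2 Proof of Lemma 3

Each addition to a level-$j$ sample multiplies $\det\Sigma_{Q,a}$ by at least $1+\eta_j^2$, and $\det\Sigma_{Q,a}\le n^C$. This proves the size bound. Note also that $cn^{-1/2}\le w_a\le C$.

Fix a level-$j$ cube and an arm, and drop them from the notation. Let $\mu$ be $b_0$, or $F_1(y\mid\cdot)$ with $y\in n^{-1}\mathbb Z\cap[-2k,2k]$. On $Q^+$, Taylor's theorem gives $\mu=\psi^\top\beta+\omega$ with $\|\beta\|\le C$ and $|\omega|\le C\eta_j$. Let $\varepsilon_i$ denote the regression errors. By the Cauchy–Schwarz inequality, the error of the ridge prediction at $x\in Q$ is at most

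$$
C\eta_j+r(x)\Big\{\|\beta\|+\Big(\sum_{i\in\mathcal S}\omega(X_i)^2\Big)^{1/2}+\Big\|\sum_{i\in\mathcal S}\psi(X_i)\varepsilon_i\Big\|_{\Sigma^{-1}}\Big\}.
$$

By the size bound, the middle term in braces is at most $C\sqrt{\log n}$.

For the last term we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable regressors and conditionally sub-Gaussian errors with variance proxy $K^2$, it states that, with probability at least $1-\delta$ and simultaneously at all times,

$$
\Big\|\sum_i\psi(X_i)\varepsilon_i\Big\|_{\Sigma^{-1}}^2\le2K^2\log\frac{(\det\Sigma)^{1/2}}{\delta}.
$$

It applies because a unit's membership in a sample does not depend on its own outcome. Take a union bound over the at most $n^C$ choices of cube, arm and $y$, and recall that $\sqrt{\log n}\le Ck^{1/4}$. We obtain an event $\mathcal E$ of the stated probability on which

$$
|\hat b-b_0|\le Ck^{1/4}w_0,\qquad
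|\hat F(y)-F_1(\lfloor ny\rfloor/n)|\le Ck^{1/4}w_1\quad\text{for }|y|\le2k.
$$

The first part of (4) now gives $|\hat\ell-\ell|\le Ck^{1/4}w\le kw$. The second part gives

$$
|\hat F(y)-\ell-f\cdot(y-b_0)|\lesssim v^2\qquad\text{for }y\in\{\hat b,\ \hat b+v\}.
$$

Subtracting the two cases yields $|\hat f-f|\lesssim v$. The case $y=\hat b$, together with $|\hat b-b_0|\lesssim v$, then yields the last inequality of the lemma. $\square$

### B.3 Proof of Lemma 4

*Step 1: levels of undecided rounds.* Let $C_1\ge2$ be a constant chosen in Step 2, and fix a level $i$. An undecided round has *level* $j\le i$ if $j$ is the least index with $w_t(X_t)>C_1\eta_j$. Let $L_j$ count such rounds on $\mathcal E$, and set $L_j=0$ off $\mathcal E$.

On $\mathcal E$, an undecided unit has $|\ell-\lambda|\le2kw_t$. A level-$j$ round therefore has

$$
X_t\in\mathcal B_j=\{|\ell-\lambda|\le C_2k\eta_j\},
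$$

where $C_2$ depends on $C_1$. An undecided round with no level has $X_t\in\mathcal B_i$. By (5),

$$
D\lesssim1+n\eta_i^2+\sum_{j\le i}\eta_j\,\mathbb EL_j.
\tag{9}
$$

By (2), a level-$j$ round joins a sample of the level-$j$ cube containing it. By Lemma 1, every level-$j$ cube meeting $\mathcal B_j$ lies in $\{|\ell-\lambda|\le Ck\delta_j^{s\wedge1}\}$. By (5) and the lower bound on the covariate density, there are $\lesssim\delta_j^{(s\wedge1)-d}$ such cubes. The size bound in Lemma 3 gives

$$
\eta_jL_j\lesssim\delta_j^{-d-(s-1)_+}.
\tag{10}
$$

*Step 2: improvement under crossing.* Suppose $s\le d-1$, so that $s>1$ and $\ell$ is Lipschitz. We claim that

$$
\eta_j\,\mathbb EL_j\lesssim\delta_j^{-d}.
\tag{11}
$$

If $\delta_j^{s-1}>k^{-2}$, this follows from (10). So assume $\eta_j\le\delta_j/k^2$, and let $Q$ be a level-$j$ cube meeting $\mathcal B_j$. Apply the crossing condition with $r=\delta_j/2$ at a point of $Q\cap\mathcal B_j$. It gives cubes $Q_0,Q_1\subset Q^+$ of side $c\delta_j$ with

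$$
\ell\ge\lambda+\frac{\delta_j}{8K}\ \text{ on }Q_0,\qquad
\ell\le\lambda-\frac{\delta_j}{8K}\ \text{ on }Q_1 .
$$

Here $c$ does not depend on $C_1$, since $C_2k\eta_j\le\delta_j/(4K)$ for large $k$.

Call $(Q,a)$ *unsettled* while $\sup_Qr_{Q,a}>(C_1-1)\eta_j$. The function $r_{Q,a}^2$ is a nonnegative polynomial of bounded degree. By equivalence of norms,

$$
\sup_Qr_{Q,a}^2+\delta_j\sup_{Q_a}\|\nabla r_{Q,a}^2\|\le C\sup_{Q_a}r_{Q,a}^2.
$$

Hence, for $C_1$ large, an unsettled pair has $r_{Q,a}>\eta_j$ on a subset of $Q_a$ of volume at least $c\delta_j^d$.

Call round $t$ a *hit* if $X_t\in Q_a$, $r_{Q,a}(X_t)>\eta_j$ and $B_t=0$. While the pair is unsettled, a hit has conditional probability at least $c\delta_j^d$. On $\mathcal E$, each hit is of one of two kinds.

- The unit is not undecided. It then receives arm $a$ and joins $\mathcal S_{Q,a}$.
- The unit is undecided. Then $w_t(X_t)\ge\delta_j/(16Kk)>2\eta_j$, so it joins a sample of $Q$ or of a nearby level-$j$ cube. There are at most $C$ such cubes.

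The expected number of hits is therefore $\lesssim\eta_j^{-2}$. Consequently $(Q,a)$ is unsettled for $\lesssim\eta_j^{-2}\delta_j^{-d}$ rounds in expectation.

A level-$j$ round in $Q$ requires that $(Q,0)$ or $(Q,1)$ be unsettled, and that the fresh covariate fall in $Q\cap\mathcal B_j$. Thus

$$
\mathbb EL_j\lesssim\eta_j^{-2}\delta_j^{-d}\sum_QP_X(Q\cap\mathcal B_j)\lesssim\eta_j^{-1}\delta_j^{-d},
$$

which is (11).

*Step 3: the bound on $D$.* Put $d'=d+(s-1)_+$ if $s>d-1$, and $d'=d$ otherwise. Assumption 4 gives $d'<2s$. Choose $i$ with $\delta_i\asymp n^{-1/(2s+d')}$. Then (9)–(11) yield $D\lesssim n^{d'/(2s+d')}$, so $D\le n^{1/2-c}$.

*Step 4: the bound on $W$.* By (5) and Jensen's inequality,

$$
\mathbb E\Big(\frac1n\sum_t\langle U_t\rangle\Big)^2\le\frac{4KD}{n}.
$$

It remains to treat $G_tv_t^2=G_t(w_{0,t}^2+w_{1,t})$. Let $\bar w_t=w_{A_t,t}(X_t)$. A round with $\bar w_t>2\eta_j$ joins a level-$j$ sample, so there are $\lesssim\eta_j^{-2-d/s}$ such rounds. Summing over levels shows that, on every sample path,

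$$
\sum_t\bar w_t^{\kappa}\,\mathbf 1\{\bar w_t>\eta\}\lesssim\eta^{\kappa-2-d/s},\qquad\kappa\in\{1,2\},\quad n^{-1/2}\le\eta\le1.
\tag{12}
$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$. If $\chi_t\ge0$ are adapted and $\sum_t\chi_t\le b$ for a constant $b$, then

$$
\mathbb E\Big(\sum_t\mathbb E_t\chi_t\Big)^2\le2\,\mathbb E\sum_t(\mathbb E_t\chi_t)\,\mathbb E_t\sum_{t'\ge t}\chi_{t'}\le2b^2.
\tag{13}
$$

A qualifying unit is treated with probability at least $1/2$, and is withheld with probability at least $m_k/(kn)$. Therefore

$$
\langle G_tw_{1,t}\rangle\le\eta+2\,\mathbb E_t[\bar w_t\mathbf 1\{\bar w_t>\eta\}],\qquad
\langle G_tw_{0,t}^2\rangle\le\eta^2+\frac{kn}{m_k}\,\mathbb E_t[\bar w_t^2\mathbf 1\{\bar w_t>\eta\}].
$$

By (12) and (13), the averages of these two quantities over $t$ have $L^2$ norms

$$
\lesssim\eta+\eta^{-1-d/s}n^{-1}\qquad\text{and}\qquad\lesssim\eta^2+\eta^{-d/s}n^{-1/2},
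$$

respectively. Take $\eta=n^{-s/(2s+d)}$ in the first and $\eta^2=n^{-s/(2s+d)}$ in the second. Both norms are then $\lesssim n^{-s/(2s+d)}$. Since $s>d/2$ means $s/(2s+d)>1/4$, we conclude that $\mathbb EW^2\le n^{-1/2-c}$. $\square$
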